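# TIGHT REGRET BOUNDS FOR MEAN-REVERTING LINEAR BANDITS VIA A SINGLE REFLECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a simpler proof of the regret bounds of Meng and Wu for linear bandits with a mean-reverting Gaussian parameter. Their main theorem states that acting greedily on the Kalman estimate has steady-state regret $O(\sigma L\sqrt{d}/\sqrt{2\rho-\rho^2})$. We reflect the true state through its estimate. The reflected state has the same law as the true one, and the triangle inequality then bounds the regret both in expectation and with high probability. No confidence ellipsoid and no bound on the filter covariance are needed. The argument allows unequal noise levels and gives the best possible universal constant in expectation. We also recover the companion lower bound, with its exact constant, without computing a bivariate Gaussian integral.

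***Index Terms***— Linear Bandits, Mean-Reverting Process, Regret Bounds, Reflection

## 1. INTRODUCTION

A learner in a changing environment must act on information that is already out of date. Mean reversion is a basic model of such change: the reward parameter is perturbed in every round and pulled back toward an equilibrium. Regret then typically accumulates at a positive rate, and the question is how this rate depends on the noise level $\sigma$, the dimension $d$, the action radius $L$ and the reversion parameter $\rho$.

Meng and Wu [1] answer this question up to a factor of order $1/\rho$. Their main result [1, Theorem 4] bounds the steady-state regret of the greedy Kalman policy by $C\sigma L\sqrt{d}/\sqrt{2\rho-\rho^2}$. Their lower bound [1, Theorem 1] has the same dependence on $\sigma$, $L$ and $d$. The upper bound is proved by tracking the random covariance matrix of the filter. That proof applies Cauchy–Schwarz in the norm defined by this matrix, places the error in a confidence ellipsoid, observes that measurements shrink the matrix, and solves a recursion for its largest eigenvalue.

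We replace these steps by one observation. The posterior is symmetric about the estimate, so the mirror image of the state through the estimate is a second copy of the state. The regret of the greedy action is at most $L$ times the distance between the two copies. They are close to each other because each is close to their common mean. This proves the theorem for every action set and every equilibrium, with $C=1$ in expectation.

Our work draws on several earlier ideas. Reflection is the antithetic variate of Hammersley and Morton [2], and it is the classical reason why the center of a symmetric law minimizes expected distance. Comparing the parameter with a conditionally independent copy is standard for posterior sampling [3]. Zhu *et al.* [4] combine such a copy with the fact that posterior variance is at most prior variance. That fact would also bound the expected regret here, but second moments do not give an exponential tail. Gornet *et al.* [5] study the greedy Kalman policy for finitely many unit actions, in expectation and under an ordering hypothesis on Riccati solutions. For lower bounds, revealing the previous state to the learner appears in [1, 6], and treating the oracle's and the learner's rewards separately appears in [7]. The closest work is [1], from which we take the model, the algorithm and both rates. Our contribution is the proof. We do not treat the projected dynamics also studied there.

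## 2. PROBLEM FORMULATION

Let $\mathcal D\subset\mathbb R^d$ be a compact action set and let $L=\max_{x\in\mathcal D}\|x\|$. In round $t\ge1$ the learner chooses $x_t\in\mathcal D$ from the history $H_t=(x_1,y_1,\dots,x_{t-1},y_{t-1})$, possibly with independent randomization, and receives $y_t=x_t^\top\theta_t+\eta_t$. The hidden state obeys

$$\theta_{t+1}=\alpha\theta_t+\rho\mu+\xi_t,\qquad \alpha=1-\rho\in(0,1).\tag{1}$$

The variables $\xi_t\sim\mathcal N(0,\sigma_w^2I)$, $\eta_t\sim\mathcal N(0,\sigma_e^2)$ and $\theta_0\sim\mathcal N(m_0,V_0)$ are independent, and $\sigma_w,\sigma_e>0$. The equilibrium $\mu$ and the prior parameters $m_0$ and $V_0\succeq0$ are arbitrary.

The actions do not affect the state. With $s=\sigma_w/\sqrt{2\rho-\rho^2}$, unrolling Eq. (1) gives $\theta_t\sim\mathcal N(m_t,V_t)$, where

$$m_t=\mu+\alpha^t(m_0-\mu),\qquad V_t=\alpha^{2t}V_0+(1-\alpha^{2t})s^2I.\tag{2}$$

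Put $s_t=\|V_t^{1/2}\|_{\mathrm{op}}$, so that $s_t\to s$. Throughout, $g\sim\mathcal N(0,I_d)$, and $\beta(\delta)$ is the $(1-\delta)$-quantile of $\|g\|^2$. Since $\mathbb E e^{\|g\|^2/4}=2^{d/2}$, Markov's inequality gives $\beta(\delta)\le2d+4\log(1/\delta)$.

The best reward available in state $\theta$ is $h(\theta)=\max_{x\in\mathcal D}x^\top\theta$. As a maximum of $L$-Lipschitz functions, $h$ is $L$-Lipschitz. The instantaneous regret is

$$r_t=h(\theta_t)-x_t^\top\theta_t\ge0 .$$

The expected steady-state regret, written $\mathbb E[\bar r]$ in [1], is the long-run value of $\mathbb E r_t$. We bound the lower limit of $\mathbb E r_t$ from below and its upper limit from above, so we need not assume convergence. The same bounds then hold for the averages $T^{-1}\sum_{t\le T}\mathbb E r_t$.

## 3. REGRET LOWER BOUND

As in [1], we take $\mu=0$ for the lower bound. The learner cannot use the newest noise, so it can collect at most a fraction $\alpha$ of the optimal expected reward.

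**Theorem 1.** *Let $\mu=0$. For every action set and every algorithm, $\liminf_t\mathbb E r_t\ge\rho s\,\mathbb E h(g)$. In particular, for $\mathcal D=\{\pm L/\sqrt d\}^d$,*

$$\liminf_{t\to\infty}\mathbb E r_t\ \ge\ \sqrt{2d/\pi}\;\sigma_wL\sqrt{\rho/(2-\rho)} .$$

*Proof.* The action $x_t$ is independent of $\xi_{t-1}$, so $\mathbb E[x_t^\top\theta_t]=\alpha\,\mathbb E[x_t^\top\theta_{t-1}]\le\alpha\,\mathbb E h(\theta_{t-1})$. Since $h$ is Lipschitz, Eq. (2) gives $\mathbb E h(\theta_t)\to s\,\mathbb E h(g)$. Hence

$$\mathbb E r_t\ \ge\ \mathbb E h(\theta_t)-\alpha\,\mathbb E h(\theta_{t-1})\ \longrightarrow\ \rho s\,\mathbb E h(g).$$

For the hypercube, $h(g)=L\|g\|_1/\sqrt d$ has mean $L\sqrt{2d/\pi}$. Finally, $\rho s=\sigma_w\sqrt{\rho/(2-\rho)}$. □

The hypercube is the instance used for [1, Theorem 1], and the constant is the same. There it is obtained by integrating over the sign changes of a correlated Gaussian pair.

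## 4. THE METHOD AND ITS REGRET BOUND

The algorithm of [1] runs the Kalman filter [8] from the prior $(\bar\theta_0,\bar\Sigma_0)=(m_0,V_0)$. With gain $K_t=\hat\Sigma_tx_t/(x_t^\top\hat\Sigma_tx_t+\sigma_e^2)$, its two steps are

$$\hat\theta_t=\alpha\bar\theta_{t-1}+\rho\mu,\qquad \hat\Sigma_t=\alpha^2\bar\Sigma_{t-1}+\sigma_w^2I,\tag{3}$$

$$\bar\theta_t=\hat\theta_t+K_t(y_t-x_t^\top\hat\theta_t),\qquad \bar\Sigma_t=(I-K_tx_t^\top)\hat\Sigma_t.\tag{4}$$

> **Algorithm 1** (Meng and Wu [1]). In each round $t=1,2,\dots$:
> 1. Compute $\hat\theta_t$ by Eq. (3).
> 2. Play $x_t\in\arg\max_{x\in\mathcal D}x^\top\hat\theta_t$, with a fixed measurable rule for ties.
> 3. Observe $y_t$ and apply Eq. (4).

The defining property of the filter is that $\theta_t\sim\mathcal N(\hat\theta_t,\hat\Sigma_t)$ given $H_t$. For adaptive actions this follows by the usual induction. Given $H_t$, the action $x_t$ is fixed, so $(\theta_t,y_t)$ is jointly Gaussian. Conditioning on $y_t$ gives Eq. (4), and applying Eq. (1) gives Eq. (3) for the next round.

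The main proof uses only one consequence: *given $H_t$, the law of $\theta_t$ is symmetric about $\hat\theta_t$.*

### 4.1. Regret bound for the linear evolution case

**Theorem 2.** *For every $\mu$ and $\mathcal D$, every $t\ge1$ and every $\delta\in(0,1)$, Algorithm 1 satisfies*

$$\mathbb E r_t\le Ls_t\sqrt d,\qquad \mathbb P\Big(r_t>2Ls_t\sqrt{\beta(\delta/2)}\Big)\le\delta .$$

*In particular, $\limsup_t\mathbb E r_t\le\sigma_wL\sqrt d/\sqrt{2\rho-\rho^2}$.*

*Proof.* Define the reflected state, and the regret of $x_t$ in that state, by

$$\theta_t'=2\hat\theta_t-\theta_t,\qquad r_t'=h(\theta_t')-x_t^\top\theta_t'\ge0 .$$

Given $H_t$, the action is fixed and $\theta_t$ is symmetric about $\hat\theta_t$. Hence $(\theta_t',r_t')$ has the same law as $(\theta_t,r_t)$. Since $\hat\theta_t$ is the midpoint of the two states, $x_t^\top\hat\theta_t=h(\hat\theta_t)$, and $h$ is $L$-Lipschitz,

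$$\begin{aligned}r_t+r_t'&=h(\theta_t)+h(\theta_t')-2h(\hat\theta_t)\\&\le L\|\theta_t-\theta_t'\|\ \le\ L\|\theta_t-m_t\|+L\|\theta_t'-m_t\|.\end{aligned}\tag{5}$$

Each of the last two norms has the law of $\|V_t^{1/2}g\|$, which is at most $s_t\|g\|$. Taking expectations gives $2\,\mathbb E r_t\le2Ls_t\sqrt d$. If $r_t>2Ls_t\sqrt{\beta(\delta/2)}$, then one of these two norms exceeds $s_t\sqrt{\beta(\delta/2)}$, and each does so with probability at most $\delta/2$. □

Setting $\sigma_w=\sigma_e=\sigma$ gives both forms of [1, Theorem 4]. In expectation it holds with $C=1$. For the high-probability form, take $\delta=2e^{-7d/2}$, so that $\beta(\delta/2)\le16d$. Once $t$ is large enough that $s_t\le 9s/8$,

$$r_t\le\frac{9\,\sigma L\sqrt d}{\sqrt{2\rho-\rho^2}}\quad\text{with probability at least }1-2e^{-7d/2}.$$

For general $\delta$ the bound has order $Ls\sqrt{d+\log(1/\delta)}$, as in [1].

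No universal constant below $1$ is possible in expectation. When $\mu=0$ and $\mathcal D$ is the ball of radius $L$, Theorem 1 gives the lower bound $\rho Ls\,\mathbb E\|g\|$. Its ratio to $Ls\sqrt d$ tends to $1$ as $\rho\to1$ and $d\to\infty$.

### 4.2. Two complements

The proof of the main theorem is complete, and it uses nothing from this subsection.

**The exact quantile.** The proof sketch in [1] has $\beta(\delta)$ where Theorem 2 has $\beta(\delta/2)$. This affects only the constant, and the difference can be removed. Anderson's inequality [9] states that $\mathbb P(Z+c\in B)\le\mathbb P(Z\in B)$ for every centered Gaussian vector $Z$, vector $c$ and convex set $B=-B$. Applied to a ball, conditionally on $H_t$, it gives $\mathbb P(\|\theta_t-\hat\theta_t\|>u)\le\mathbb P(\|\theta_t-m_t\|>u)$. By Eq. (5), $r_t\le2L\|\theta_t-\hat\theta_t\|$, so Theorem 2 also holds with $\beta(\delta)$.

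**An incorrect prior.** Theorem 2 assumes that the filter starts from the law of $\theta_0$. The chi-squared step in [1] needs the same assumption. Reflection also lets us go beyond that setting.

**Proposition 3.** *Start the filter from any $(m_0,V_0)$, and let the true initial state be any fixed $z\in\mathbb R^d$. Under the resulting law $\mathbb P_z$,*

$$\limsup_t\mathbb E_zr_t\le2Ls\sqrt d,\qquad\limsup_t\mathbb P_z\Big(r_t>2Ls\sqrt{\beta(\delta/2)}\Big)\le\delta .$$

*Proof.* Eq. (5) holds on every sample path, also with $\mu$ in place of $m_t$. It therefore suffices to show that $\mathbb E_z\varphi(\theta_t)$ and $\mathbb E_z\varphi(\theta_t')$ tend to $\mathbb E\varphi(\mu+sg)$ for every Lipschitz $\varphi$. For $\theta_t$ this follows by unrolling Eq. (1).

Let $\mathbb P$ still denote the law under the filter's prior. Then $d\mathbb P_z/d\mathbb P=f(\theta_1)$ for the process from round 1 onward, where $f$ is the density ratio of $\mathcal N(\alpha z+\rho\mu,\sigma_w^2I)$ to $\mathcal N(m_1,V_1)$. The function $f$ is continuous, and $\mathbb E f(\theta_1)^2<\infty$ because $V_1\succeq\sigma_w^2I$.

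Carrying $\theta_1$ through the filter induction shows that $(\theta_1,\theta_t)$ is Gaussian given $H_t$ under $\mathbb P$. Reflecting this pair through its conditional mean gives

$$\mathbb E_z\varphi(\theta_t')=\mathbb E[f(\theta_1)\varphi(\theta_t')]=\mathbb E[W_t\,\varphi(\theta_t)],\qquad W_t=f\big(2\,\mathbb E[\theta_1\mid H_t]-\theta_1\big).$$

The $W_t$ converge almost surely by martingale convergence. They all have the law of $f(\theta_1)$, so they have mean $1$ and also converge in mean square.

Fix $k$. For $t>k$, the state $\theta_t$ is $\mu+\alpha^{t-k}(\theta_k-\mu)$ plus a $\mathcal N(0,(1-\alpha^{2(t-k)})s^2I)$ vector independent of $W_k$. Thus $\mathbb E[W_k\varphi(\theta_t)]\to\mathbb E\varphi(\mu+sg)$ as $t\to\infty$. Since $\sup_t\mathbb E\varphi(\theta_t)^2<\infty$, Cauchy–Schwarz gives $\mathbb E[(W_t-W_k)\varphi(\theta_t)]\to0$ as $t,k\to\infty$. The claim follows. □

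## 5. CONCLUSION

The regret bound for the greedy Kalman policy follows from the symmetry of the posterior and the triangle inequality. The single estimate (5) gives both the optimal universal constant in expectation and the high-probability bound, with no analysis of the filter covariance. The lower bound follows from the independence of the action and the newest noise. As in [1], the two bounds agree in $\sigma$, $L$ and $d$ and differ by a factor of order $1/\rho$.

## 6. REFERENCES

[1] Linghang Meng and Jie Wu, "Tight regret bounds for mean-reverting linear bandits via recursive state estimation."

[2] J. M. Hammersley and K. W. Morton, "A new Monte Carlo technique: antithetic variates," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 52, no. 3, pp. 449–475, 1956.

[3] Daniel Russo and Benjamin Van Roy, "Learning to optimize via posterior sampling," *Mathematics of Operations Research*, vol. 39, no. 4, pp. 1221–1243, 2014.

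[4] Yifan Zhu, John C. Duchi, and Benjamin Van Roy, "Prior diffusiveness and regret in the linear-Gaussian bandit," *arXiv preprint arXiv:2601.02022*, 2026.

[5] Jonathan Gornet, Yilin Mo, and Bruno Sinopoli, "An exploration-free method for a linear stochastic bandit driven by a linear Gaussian dynamical system," *arXiv preprint arXiv:2504.03926*, 2025.

[6] Ilija Bogunovic, Jonathan Scarlett, and Volkan Cevher, "Time-varying Gaussian process bandit optimization," in *International Conference on Artificial Intelligence and Statistics*, 2016.

[7] Jonathan Gornet, Yilin Mo, and Bruno Sinopoli, "A control theory inspired exploration method for a linear bandit driven by a linear Gaussian dynamical system," *arXiv preprint arXiv:2510.01364*, 2025.

[8] R. E. Kalman, "A new approach to linear filtering and prediction problems," *Journal of Basic Engineering*, vol. 82, no. 1, pp. 35–45, 1960.

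[9] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, vol. 6, no. 2, pp. 170–176, 1955.
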